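# Nearly Symmetric Variational Inequalities Can Force Exponentially Small Radii in the Second Order Affine Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Tsuchiya proved that the second order affine scaling algorithm minimizes any convex quadratic function over a polytope with a radius that is independent of the data. The same iteration is defined for strongly monotone affine variational inequalities, where the matrix need not be symmetric. We show that it can then require an exponentially small radius. For every $d\ge6$ and $\kappa\in(0,1]$ we construct a problem in $\mathbb R^d$, with $\mathcal O(d^2/\kappa)$ inequalities of polynomial encoding length, whose matrix is at distance $\kappa$ from the identity. From an open set of starting points, the iterates stay away from the solution for every sequence of radii in $[\beta_0,1-\beta_0]$, where $\beta_0=2^{-(d-2)/4}$. Conversely, a constant radius $2^{-\mathcal O(L)}$ gives convergence on every strongly monotone affine problem over a polytope with input size $L$.

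## 1 Introduction

The affine scaling (AS) algorithm of Dikin [6] moves from an interior point of a polyhedron to the best point of an inscribed ellipsoid. For a quadratic objective, the method that solves this subproblem exactly is called the second order AS algorithm; see also Ye and Tse [20]. Its only parameter is the radius $\beta\in(0,1)$ of the ellipsoid.

Two kinds of convergence theorem are available without nondegeneracy assumptions. The first kind uses a radius $2^{-\mathcal O(L)}$, where $L$ is the input size. It is due to Tseng and Luo [17] for linear programming (LP) and to Sun [16] for convex quadratic programming (QP). The second kind allows an absolute constant. It is due to Tsuchiya [18] for LP and to Monteiro and Tsuchiya [11] for convex QP. The 1995 manuscript of [11] treats every $\beta\le2/3$, and the journal version every $\beta<1$.

The second order algorithm uses the objective only through its gradient $My+c$ at the *new* iterate, so it is also defined when $M$ is not symmetric. In this respect it resembles the proximal point method, whose convergence needs monotonicity but not symmetry [15]. It is natural to ask whether the theorem of [11] extends in the same way.

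We show that, for strongly monotone problems over polytopes, only the first kind of theorem survives. Our main result, Theorem 4.4, gives problems in $\mathbb R^d$ with $\|M-I\|=\kappa\le1$ and $\mathcal O(d^2/\kappa)$ inequalities. From an open set of starting points, all radii between $2^{-(d-2)/4}$ and $1-2^{-(d-2)/4}$ fail on them, even if they are chosen adaptively. Hence no radius that is inverse polynomial in the dimension, the number of inequalities and the condition number of $M$ guarantees convergence. Theorem 5.2 shows that a radius $2^{-\mathcal O(L)}$ does. For matrices within a fixed distance $\kappa\in(0,1)$ of the identity, the largest safe radius is therefore $2^{-L^{\Theta(1)}}$. As a by-product, a positive definite matrix admits one radius that works for all polytopes and all $c$ if and only if it is symmetric.

Known failures of affine scaling include the LP example of Mascarenhas [10], which uses long steps, and the semidefinite example of Muramatsu [12]. For variational inequalities, Perakis and Zaretsky [14] prove convergence of an AS method in the symmetric monotone case. Auslender and Teboulle [2] give convergent interior methods of a different type. We know of no earlier exponential restriction on the radius.

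Several ideas below have antecedents. Discretization drives multiplicative weights toward the boundary in zero-sum games [3], and the stability of a boundary cycle is classically decided by multiplying factors attached to its corners [8]. Here the drift must overcome strong monotonicity, although the radius is exponentially small and there are only polynomially many corners. We obtain enough drift by hiding in each corner a parametric LP of Klee–Minty and Murty type [9, 13]. It is arranged so that exponentially many of its bases are visited unless the required drift has already occurred.

Section 2 states the algorithm and its basic identities. Section 3 proves nonconvergence under a local assumption on the passage through a corner. Section 4 constructs problems that satisfy this assumption. Section 5 contains the convergence theorem and its consequences, and Appendix A proves a boundedness lemma.

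Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $X=\operatorname{diag}(x)$, and $J$ is the counterclockwise rotation of $\mathbb R^2$ by a right angle. When discussing one iteration we drop its index and mark the new iterate by $+$.

## 2 Notation and preliminary results

Let $P=\{y\in\mathbb R^d\mid Ay\le b\}$, where $A$ has nonzero rows $a_1^T,\dots,a_n^T$, and let $F(y)=My+c$. We consider the variational inequality
$$
\text{find } y^*\in P \text{ such that } F(y^*)^T(y-y^*)\ge0\quad\text{for all } y\in P. \tag{1}
$$

**Assumption 2.1** *The set $P$ is bounded and has nonempty interior. There is $\mu>0$ such that $y^TMy\ge\mu\|y\|^2$ for all $y$.*

Under this assumption, (1) and the subproblems below have unique solutions. We write $x=b-Ay$ for the slack vector and put $u_i=1/x_i$.

**Algorithm AS:** Choose an interior point $y^0$. For $k=0,1,\dots$:

step 1: choose $\beta_k\in(0,1)$, and let $y^{k+1}$ solve (1) with $P$ replaced by the ellipsoid $\{y\mid \|(X^k)^{-1}A(y-y^k)\|\le\beta_k\}$;

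step 2: if $F(y^{k+1})=0$, stop.

If $M$ is symmetric and the radius is constant, this is the algorithm of [11] applied to the slack variables. It is invariant under invertible substitutions $y=Ey'$, with $F$ replaced by $E^TF(Ey')$. By a *step* we always mean one at which the algorithm does not stop.

**Lemma 2.2** *For every step there are $t>0$ and $s,v\in\mathbb R^n$ such that*
$$
A^Ts=-F(y^+),\qquad v=X^{-1}A(y^+-y)=tXs,\qquad \|v\|=\beta_k . \tag{2}
$$
*Moreover, $x_i^+=(1-v_i)x_i$, $\ -F(y^+)^T(y^+-y)=\beta_k^2/t$, and*
$$
u_i^+-u_i=\frac{ts_i}{1-v_i}=ts_i+u_i^+v_i^2 . \tag{3}
$$

*Proof.* The point $y^+$ minimizes the linear function with gradient $F(y^+)\neq0$ over the ellipsoid. Hence it lies on the boundary, and $y^+-y=-tH^{-1}F(y^+)$ for some $t>0$, where $H=A^TX^{-2}A$. Put $s=-X^{-2}AH^{-1}F(y^+)$. The identities follow by substitution. ∎

The vector $s$ is the dual estimate of [11]. The nonnegative term $u_i^+v_i^2$ in (3) is the source of our examples.

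For a set $B$ of $d-1$ rows of $A$, define $\zeta_B$ by letting $\zeta_B^T\phi$ be the determinant of these rows followed by $\phi^T$. Let $\mathcal C(A)$ be the finite set of the vectors $\pm\zeta_B$.

**Lemma 2.3** *In every step:*

*(a) $s$ is a convex combination of basic solutions of $A^Ts=-F(y^+)$;*

*(b) $y^+-y$ is a nonnegative combination of vectors $\zeta\in\mathcal C(A)$ with $\zeta^TF(y^+)\le0$.*

*Proof.* The weighted least squares operator $H^{-1}A^TX^{-2}$ is a convex combination of the maps $r\mapsto A_B^{-1}r_B$, taken over the nonsingular $d\times d$ row submatrices $A_B$ [4, 19]. Transposing gives (a). The Cauchy–Binet formula gives
$$
(\det H)\,H^{-1}=\sum_{|B|=d-1}\Big(\prod_{i\in B}u_i^2\Big)\zeta_B\zeta_B^T,
$$
which implies (b). ∎

## 3 Nonconvergence under a local assumption

In this section we describe a class of problems built on a polygon. We show that the iterates remain near the boundary of the polygon if each corner pushes them closer to it.

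Let $p_1,\dots,p_N\in\mathbb R^2$, $N\ge4$, be unit vectors in counterclockwise order, indexed cyclically. Let $2\alpha_l\in(0,\pi)$ be the angle from $p_l$ to $p_{l+1}$. Fix $\kappa>0$ such that
$$
\eta_l\equiv\kappa^{-1}\tan\alpha_l<1\qquad\text{for all } l .
$$
The variables are $y=(z,w)\in\mathbb R^2\times\mathbb R^\nu$, where $\nu\ge0$. For a small parameter $\delta>0$, put
$$
F(z,w)=\big((I-\kappa J)z,\ \delta^{-2}w\big). \tag{4}
$$

The first $N$ constraints are the *sides* $p_l^Tz\le1$. Sides $l$ and $l+1$ meet at the *corner* $\bar z_l$, near which we use the coordinates
$$
h_l=\tfrac12(p_{l+1}+p_l)^Tz-1,\qquad \xi_l=\tfrac12(p_{l+1}-p_l)^Tz .
$$
If $r$ is the unit bisector of $p_l$ and $p_{l+1}$, then $\bar z_l=r/\cos\alpha_l$, $\nabla h_l=r\cos\alpha_l$ and $\nabla\xi_l=Jr\sin\alpha_l$. Therefore
$$
-(I-\kappa J)\bar z_l=\omega_l(\nabla\xi_l-\eta_l\nabla h_l),\qquad \omega_l\equiv\frac{\kappa}{\sin\alpha_l\cos\alpha_l}. \tag{5}
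$$

Every remaining constraint is a *cut* attached to some corner $l$. It has the form
$$
h_l+\gamma_i\xi_l+f_i^Tw\le-\pi_i\delta^3, \tag{6}
$$
where $|\gamma_i|\le1/2$, $\|f_i\|\le3$ and $0\le\pi_i\le5$. Sides $l$ and $l+1$ also have the form (6), with $\gamma_i=-1$ and $\gamma_i=1$ respectively, $f_i=0$ and $\pi_i=0$. Let $I_l$ consist of these two sides and the cuts of corner $l$. We assume that $P$ is bounded. For small $\delta$ the origin is interior to $P$ and solves (1).

Fix $\beta_0\in(0,1/2]$. We consider runs with
$$
\|w^0\|\le\delta^2,\qquad \beta_0\le\beta_k\le1-\beta_0\quad\text{for all }k .
$$
In such a run $\beta_0x\le x^+\le2x$. Since $F$ vanishes only at the origin, the algorithm cannot stop when it moves from a point at which some side has slack less than $1/2$.

The coefficients $\gamma_i,f_i,\pi_i$, and hence $A$, do not depend on $\delta$. Below, the constants in $\mathcal O(\cdot)$ and the positive constants in $\Omega(\cdot)$ may depend on $A$, $\kappa$ and $\beta_0$, but not on $\delta$ or on the run. All statements are made for sufficiently small $\delta$.

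**Lemma 3.1** *All iterates satisfy $w^k=\mathcal O(\delta^2)$. In every step, $F(y^+)$, $s$ and $1/t$ are $\mathcal O(1)$. At any point with $w=\mathcal O(\delta^2)$ and $z$ in the polygon, each cut $i$ of corner $l$ satisfies*
$$
x_i\ge\tfrac14(x_l+x_{l+1})-\mathcal O(\delta^2). \tag{7}
$$

*Proof.* Let $\zeta=(\zeta_z,\zeta_w)\in\mathcal C(A)$ have $\zeta_w\ne0$. Since $z^+$ lies in the polygon, $\zeta^TF(y^+)\le0$ implies $\zeta_w^Tw^+/\|\zeta_w\|\le\mathcal O(\delta^2)$. Lemmas 2.3(b) and A.1 now give $w^k=\mathcal O(\delta^2)$. Thus $F(y^+)$ and $x$ are $\mathcal O(1)$. So are $s$, by Lemma 2.3(a), and $1/t=\|Xs\|/\beta_k$. Finally, (7) follows from
$$
-(h_l+\gamma_i\xi_l)=\tfrac12(1-\gamma_i)x_l+\tfrac12(1+\gamma_i)x_{l+1}. \tag{8}
$$
∎

We say that an iterate is *on side $l$* if $x_l\le\delta^2$ and $x_{l-1},x_{l+1}\ge\beta_0\delta$. It is *in corner $l$* if $x_l,x_{l+1}\le\delta$.

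**Lemma 3.2** *A step from an iterate on side $l$ decreases $x_{l+1}$ by $\Omega(\delta)$, increases $x_{l-1}$, and changes $u_l$ by $\mathcal O(1/\delta)$.*

*Proof.* Sides not adjacent to side $l$ have slack $\Omega(1)$. Together with (7), this gives $u_i=\mathcal O(1/\delta)$ for all $i\ne l$. Hence $s_i=u_iv_i/t=\mathcal O(1/(\delta t))$ for $i\neq l$.

Let $\hat p=Jp_l$ be the forward tangent of side $l$. Since $x_l^+\le2\delta^2$ and $p_{l+1}^Tz^+\le1$, we have $\hat p^Tz^+\le\tan\alpha_l+\mathcal O(\delta^2)$. Thus
$$
-\hat p^T(I-\kappa J)z^+=\kappa p_l^Tz^+-\hat p^Tz^+\ge\kappa(1-\eta_l)-\mathcal O(\delta^2)=\Omega(1). \tag{9}
$$
Take the inner product of $A^Ts=-F(y^+)$ with $(\hat p,0)$. The term $i=l$ vanishes, so (9) yields $t=\mathcal O(1/\delta)$. The claim about $u_l$ follows from (3).

Next, $y^+-y=\theta(\hat p,0)+\mathcal O(\delta^2)$ for some scalar $\theta$. Since $-F(y^+)^T(y^+-y)=\beta_k^2/t=\Omega(\delta)$, and the left side of (9) is positive and $\mathcal O(1)$, we get $\theta=\Omega(\delta)$. The other claims follow from $p_{l-1}^T\hat p<0<p_{l+1}^T\hat p$. ∎

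For a fixed corner $l$, define
$$
U=\sum_{i\in I_l}u_i,\qquad Y=\sum_{i\in I_l}\gamma_iu_i,\qquad q=\sum_{i\in I_l}u_if_i,\qquad g=\sum_{i\in I_l}u_i^+v_i^2 .
$$
We call $g$ the *gain* of the step. Note that $|Y|\le U$.

**Lemma 3.3** *In a step from an iterate in corner $l$, every $i\notin I_l$ has $x_i=\Omega(1)$ and $v_i=\mathcal O(\delta)$. Moreover,*
$$
\sum_{i\in I_l}s_i=-\omega_l\eta_l+\mathcal O(\delta),\qquad \sum_{i\in I_l}\gamma_is_i=\omega_l+\mathcal O(\delta), \tag{10}
$$
$$
U^+-U=-t\big(\omega_l\eta_l+\mathcal O(\delta)\big)+g,\qquad Y^+-Y\ge t\big(\omega_l-\mathcal O(\delta)\big)-g, \tag{11}
$$
$$
\|q^+-q+t\delta^{-2}w^+\|\le3g+\mathcal O(\delta t). \tag{12}
$$

*Proof.* Both $y$ and $y^+$ equal $(\bar z_l,0)+\mathcal O(\delta)$. All sides other than $l$ and $l+1$ have slack $\Omega(1)$, and by (7) so do the cuts of the other corners. Hence $v_i$ and $s_i=u_iv_i/t$ are $\mathcal O(\delta)$ for $i\notin I_l$. The equation $A^Ts=-F(y^+)$ and (5) then give (10), as well as $\sum_{I_l}s_if_i=-\delta^{-2}w^++\mathcal O(\delta)$. Summing (3) with the weights $1$, $\gamma_i$ and $f_i$ gives (11) and (12). ∎

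An iterate $y^{k_0}$ *arrives at corner $l$ with weight $T$* if
$$
u_l=T\ge\delta^{-4},\qquad \beta_0\delta\le x_{l+1}\le\delta .
$$
By (7), all other $u_i$ are then $\mathcal O(1/\delta)$. Let $k_1\le\infty$ be the first later index at which the iterate is not in corner $l$. We call the iterates from $k_0$ to $k_1$ a *passage*, and write $\Gamma_k$ for the total gain of the steps from $y^{k_0}$ to $y^k$.

**Lemma 3.4** *Fix $\eta$ with $\max_l\eta_l<\eta<1$. Throughout a passage,*
$$
U^k\ge\frac{1-\eta}{1+\eta}\,(T+\Gamma_k). \tag{13}
$$
*If the passage is finite, its last iterate has $x_l>\delta$, and $u_i=\mathcal O(1/\delta)$ for all $i\in I_l\setminus\{l+1\}$.*

*Proof.* Initially $U+\eta Y=\sum_{I_l}(1+\eta\gamma_i)u_i\ge(1-\eta)T$. By (11), each step increases this quantity by at least $(1-\eta)g$. As $Y\le U$, we obtain (13).

Suppose that $x_{l+1}^{k_1}>\delta$. Then $x_{l+1}^{k_1-1}\ge\delta/2$. By (7) and (13), $u_l^{k_1-1}\ge U^{k_1-1}-\mathcal O(1/\delta)\ge\delta^{-2}$. Thus $y^{k_1-1}$ is on side $l$, and Lemma 3.2 gives $x_{l+1}^{k_1}<x_{l+1}^{k_1-1}\le\delta$, a contradiction. Therefore $x_l^{k_1}>\delta$, and (7) gives the last claim. ∎

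**Local Assumption 3.5** *There is $\vartheta>1$ such that, for all sufficiently small $\delta$, every finite passage that begins with weight $T$ ends with $U\ge\vartheta T$.*

**Theorem 3.6** *Suppose that Local Assumption 3.5 holds and that $\delta$ is sufficiently small. The conditions*
$$
0<x_1^0<\delta^4,\qquad \beta_0\delta<x_2^0<\delta,\qquad \|w^0\|<\delta^2
$$
*define a nonempty open set of interior points. From each of them, and for all radii in $[\beta_0,1-\beta_0]$, Algorithm AS never stops and $\|z^k\|\ge1-\delta$ for all $k$.*

*Proof.* These points are interior by (7), and they arrive at corner 1. It suffices to show that every iterate has a side with slack at most $\delta$. This is clear during an infinite passage.

Consider a finite passage through corner $l$ with weight $T$. By Lemmas 3.3 and 3.4, its last iterate has $x_l>\delta$, $x_{l+2}=\Omega(1)$ and $u_{l+1}\ge\vartheta T-\mathcal O(1/\delta)$. It is therefore on side $l+1$.

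Apply Lemma 3.2 repeatedly while $x_{l+2}>\delta$. There are $\mathcal O(1/\delta)$ such steps. They increase $x_l$ and change $u_{l+1}$ by $\mathcal O(\delta^{-2})$ in total. Hence $u_{l+1}$ remains at least $T$, and the iterates remain on side $l+1$. The first iterate with $x_{l+2}\le\delta$ has $x_{l+2}\ge\beta_0\delta$, so it arrives at corner $l+1$. Induction completes the proof. ∎

## 4 The exponential lower bound

We now choose cuts for which Local Assumption 3.5 holds with an exponentially small $\beta_0$. Let $\nu\ge4$ and $\kappa\in(0,1]$, and set
$$
\beta_0=2^{-\nu/4},\qquad \lambda=\frac{19}{10},\qquad \sigma=\frac1{2\nu+2},\qquad \eta=\frac{\sigma}{8000},\qquad m=\Big\lceil\frac{2}{\eta\kappa}\Big\rceil .
$$
The polygon has the $N=4m$ rational unit normals
$$
\pm\Big(\frac{m^2-j^2}{m^2+j^2},\ \frac{2mj}{m^2+j^2}\Big),\qquad j=-m,\dots,m-1 .
$$
The tangents of its half angles are $m/(m^2+j(j+1))\le1/m$. Hence $\eta_l\le\eta/2$.

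At corner $l$ we use the abbreviations
$$
w_0=\xi_l/2,\qquad w_{\nu+1}=0,\qquad \psi=h_l-\sigma\sum_{j=1}^\nu w_j+5\delta^3,
$$
and impose the cuts
$$
\psi\le0,\qquad\quad \psi+\epsilon w_j+\lambda w_{j+1}\le5^{-j}\delta^3\quad(j=0,\dots,\nu,\ \ \epsilon=\pm1). \tag{14}
$$
We call the first the *base cut* and label the others by $(j,\epsilon)$. They have the form (6) and obey the bounds stated there. All corners share the variables $w_1,\dots,w_\nu$.

The set $P$ is bounded. Indeed, a recession direction has $z=0$. With $S=\sum_{j=1}^\nu w_j$, it satisfies $S\ge0$ and $|w_j|+\lambda w_{j+1}\le\sigma S$ for $j=0,\dots,\nu$. Summing gives $\|w\|_1+\lambda S\le S/2$, so $w=0$.

For $\epsilon=(\epsilon_0,\dots,\epsilon_\nu)\in\{\pm1\}^{\nu+1}$, let $B(\epsilon)\subset I_l$ consist of the base cut and the cuts $(j,\epsilon_j)$.

**Lemma 4.1** *The normals of the constraints in $B(\epsilon)$ form a basis of $\mathbb R^{\nu+2}$. At the point $\bar y(\epsilon)$ where these constraints are tight, every other constraint in $I_l$ has slack $\Omega(\delta^3)$.*

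*Proof.* The equations are $\psi=0$ and $\epsilon_jw_j=5^{-j}\delta^3-\lambda w_{j+1}$. They determine $w_\nu,\dots,w_0$ and then $h_l$. Backward induction gives
$$
\tfrac15\,5^{-j}\delta^3\le\epsilon_jw_j\le2\cdot5^{-j}\delta^3 .
$$
The cut $(j,-\epsilon_j)$ has slack $2\epsilon_jw_j$. Also $|\xi_l|\le4\delta^3$ and $h_l\le-\frac92\delta^3$, so both sides have slack at least $\delta^3/2$. ∎

The multipliers of these bases are generated by the tent map $\rho\mapsto1-\lambda|\rho|$. The next lemma is the usual interval covering argument for this map, with room for errors. Put
$$
\mathcal R_{+1}=[0.05,\,0.85],\qquad \mathcal R_{-1}=[-0.55,\,-0.05].
$$
Call $\epsilon$ *admissible* if no two consecutive entries equal $-1$. By choosing the even-indexed entries freely, we see that there are at least $2^{\nu/2}=\beta_0^{-2}$ admissible vectors.

**Lemma 4.2** *Let $\rho_0,\dots,\rho_\nu$ be continuous functions on a compact interval. Suppose that the range of $\rho_0$ contains $[-1,1]$, and that*
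$$
\big|\rho_j-1+\lambda|\rho_{j-1}|\big|\le0.02,\qquad j=1,\dots,\nu .
$$
*Then for every admissible $\epsilon$ there is a point $\tau$ with $\rho_j(\tau)\in\mathcal R_{\epsilon_j}$ for all $j$.*

*Proof.* If the range of a continuous function on an interval contains a compact interval $\mathcal R$, then some compact subinterval is mapped onto $\mathcal R$. We use this to construct nested intervals, the $j$th of which is mapped by $\rho_j$ onto $\mathcal R_{\epsilon_j}$. The case $j=0$ is clear. For the induction step, note that
$$
|\rho_{j-1}|=0.05\Rightarrow\rho_j\ge0.885,\qquad \rho_{j-1}=0.85\Rightarrow\rho_j\le-0.595,\qquad \rho_{j-1}=-0.55\Rightarrow\rho_j\le-0.025 .
$$
So on the previous interval the range of $\rho_j$ always contains $\mathcal R_{+1}$. It also contains $\mathcal R_{-1}$ if $\epsilon_{j-1}=1$. ∎

The following lemma is the main step. The errors that could destroy the oscillation of the multipliers are bounded by the gain, and the oscillation itself produces gain.

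**Lemma 4.3** *Every finite passage with weight $T$ has total gain $\Gamma\ge\sigma T/1000$.*

*Proof.* Suppose that $\Gamma<\sigma T/1000$. By (11) and (13), we have $T/2\le U\le2T$ throughout the passage. Summing the second relation in (11) gives $\sum t_k=\mathcal O(T)$.

We first bound $q$. By (6) and (8), $f_i^Tw\ge-5\delta^3-x_i$ for $i\in I_l$. Hence
$$
q^Tw\ge-5\delta^3U-n\ge-\mathcal O(\delta^3T).
$$
Whenever $\|q^+\|\ge\sigma T/1000$, we take the inner product of the vector in (12) with $q^+/\|q^+\|$ and obtain
$$
\|q^+\|\le\|q\|+3g+\mathcal O(\delta t).
$$
Initially $q=\mathcal O(1/\delta)$. Summing from the last index at which $\|q\|<\sigma T/1000$ shows that, throughout the passage,
$$
\|q\|\le\sigma T/1000+3\Gamma+\mathcal O(\delta T)\le\sigma T/100. \tag{15}
$$

Now interpolate the vectors $u^k$ linearly to obtain $u(\tau)$ for $\tau\in[k_0,k_1]$. The quantities $U,Y,q$ are linear in $u$, so the bounds on $U$ and $\|q\|$ persist. Define
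$$
\rho_0=\frac{2Y}{\sigma U},\qquad \rho_j=1-\lambda|\rho_{j-1}|+\frac{q_j}{\sigma U}\quad(j=1,\dots,\nu). \tag{16}
$$
The ratio $Y/U$ is $-1+\mathcal O(\delta^3)$ at $k_0$. By Lemma 3.4, it is $1-\mathcal O(\delta^3)$ at $k_1$. By (15), $|q_j|/(\sigma U)\le0.02$. Thus Lemma 4.2 applies.

Fix an admissible $\epsilon$ and write $B=B(\epsilon)$. Let $\tau$ be given by Lemma 4.2, and choose $k\in\{k_0,\dots,k_1-1\}$ with $\tau\in[k,k+1]$. With all quantities evaluated at $\tau$, define a vector $\bar u$ supported on $B$ by
$$
\bar u_{(j,\epsilon_j)}=\sigma U|\rho_j|,\qquad \bar u_{\rm base}=U-\sigma U\sum_{j=0}^\nu|\rho_j| .
$$
Then $\bar u_i\ge\sigma U/20\ge\sigma T/40$ for all $i\in B$. Relations (14) and (16) show that $\bar u$ has the same sums $U,Y,q$ as $u(\tau)$. In other words,
$$
\sum_{i\in I_l}\big(u_i(\tau)-\bar u_i\big)a_i=0. \tag{17}
$$

Consequently $\sum_{I_l}(u_i(\tau)-\bar u_i)(b_i-a_i^Ty)$ does not depend on $y$. It is nonnegative at $\bar y(\epsilon)$, by Lemma 4.1. Evaluating it at $y^k$ gives
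$$
\sum_{i\in B}\bar u_ix_i^k\le\sum_{i\in I_l}u_i(\tau)x_i^k\le n/\beta_0 .
$$
Hence $x_i^k$ and $x_i^{k+1}$ are $\mathcal O(1/T)=\mathcal O(\delta^4)$ for $i\in B$. It follows that $y^k$ and $y^{k+1}$ both equal $\bar y(\epsilon)+\mathcal O(\delta^4)$. By Lemmas 4.1 and 3.3, every constraint outside $B$ has slack $\Omega(\delta^3)$ at both points. In particular, $y^k$ determines $B$, so different vectors $\epsilon$ give different steps $k$.

For $i\notin B$ we now have $v_i=\mathcal O(\delta)$ and $u_i(\tau)=\mathcal O(\delta^{-3})=\mathcal O(\delta T)$. The first estimate gives $\sum_{B}v_i^2\ge\beta_0^2/2$. The second, with (17) and Lemma 4.1, gives
$$
u_i(\tau)=\bar u_i+\mathcal O(\delta T)\ge\sigma T/50\qquad(i\in B).
$$
Since $u_i^{k+1}\ge u_i(\tau)/2$, the gain of step $k$ is at least $\sigma T\beta_0^2/200$. There are at least $\beta_0^{-2}$ such steps. Thus $\Gamma\ge\sigma T/200$, a contradiction. ∎

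We can now prove the main result.

**Theorem 4.4** *Let $d\ge6$, $\kappa\in(0,1]$ and $\beta_0=2^{-(d-2)/4}$. There exist a skew-symmetric matrix $K$ with $\|K\|=\kappa$, a rational polytope $P\subset\mathbb R^d$ and a nonempty open set $\mathcal W\subset P$ with the following properties:*

*(a) $P$ is given by at most $3\cdot10^5d^2/\kappa$ inequalities, whose encoding length is polynomial in $d/\kappa$;*

*(b) the origin is interior to $P$ and is the unique solution of (1) for $F(y)=(I+K)y$;*

*(c) for every $y^0\in\mathcal W$ and every sequence of radii in $[\beta_0,1-\beta_0]$, Algorithm AS never stops, and $\|y^k\|\ge1/2$ for all $k$.*

*Proof.* Use the construction above with $\nu=d-2$. By (13) and Lemma 4.3, every finite passage ends with
$$
U\ge(1-2\eta)(1+\sigma/1000)\,T\ge(1+\sigma/2000)\,T .
$$
So Local Assumption 3.5 holds, and Theorem 3.6 applies. The substitution $w=\delta w'$ turns (4) into $(I+K)y$ with $K=\operatorname{diag}(-\kappa J,0)$, and it leaves $z$ unchanged. This proves (b) and (c).

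The number of inequalities is $n=N(2\nu+4)=8dm\le3\cdot10^5d^2/\kappa$. It remains to bound the size of $\delta$. Before the substitution, the entries of $A$ are rationals with $\mathcal O(\log n)$ bits. The constants in Sections 3 and 4 arise by a bounded number of arithmetic operations from:

- the parameters $n,\kappa,\beta_0,\sigma$ and $5^\nu$;
- the numbers $\sin\alpha_l$ and $\cos\alpha_l$, and the nonzero slacks at the vertices of the polygon;
- bounds on the nonzero minors of $A$;
- the factor $(3/\chi)^\nu$ of Lemma A.1.

Here $\chi^2$ is a ratio of products of Gram determinants of rational vectors of polynomial size. All these quantities therefore lie between $2^{-\operatorname{poly}(n)}$ and $2^{\operatorname{poly}(n)}$. Hence $\delta$ may be taken to be a power of two with $\log(1/\delta)\le\operatorname{poly}(n)$, which proves (a). ∎

## 5 Convergence for small radii

In this section we show that Theorem 4.4 describes the correct type of restriction. The proof uses a Bregman distance, as is customary for proximal methods [7], together with an averaging argument in the spirit of [16, 17].

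Consider any problem satisfying Assumption 2.1. Let $x^*$ be the slack vector of $y^*$, and let $S_*=\{i\mid x_i^*>0\}$. Let $\bar s$ be the largest 1-norm of a basic solution of $A^Ts=-F(y)$ with $y\in P$. Put
$$
r_0=\min_{i\in S_*}\frac{x_i^*}{5\|a_i\|},\qquad \beta_*=\min\Big\{\frac12,\ \frac{\mu r_0^2}{4\|x^*\|_\infty\,\bar s}\Big\}.
$$
For $S\supseteq S_*$, define
$$
D_S(y)=\sum_{i\in S}\Big(\frac{x_i^*}{x_i}+\log x_i\Big),\qquad G(y)=F(y)^T(y-y^*).
$$
Note that $G(y)\ge\mu\|y-y^*\|^2$ on $P$.

**Lemma 5.1** *Every step with radius $\beta\le\beta_*$ satisfies*
$$
D_S(y^+)-D_S(y)\le-t\Big(\tfrac12G(y^+)-\sum_{i\notin S}s_ix_i^+\Big). \tag{18}
$$

*Proof.* We use (3), the identity $ts_ix_i^+=v_i-v_i^2$, and the inequality $\log(1-v)\le-v-v^2/4$ for $|v|<1$. They show that the $i$th term of $D_S$ increases by at most
$$
ts_i(x_i^*-x_i^+)+v_i^2\big(x_i^*/x_i^+-5/4\big).
$$
Also $G(y^+)=\sum_is_i(x_i^+-x_i^*)$. It therefore suffices to show that
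$$
R\equiv\sum_iv_i^2\max\{0,\ x_i^*/x_i^+-5/4\}\le tG(y^+)/2 .
$$
If $R>0$, then $x_i^+<\frac45x_i^*$ for some $i$, and so $G(y^+)\ge\mu r_0^2$. In that case
$$
R\le\sum_i x_i^*\,\frac{t|s_i||v_i|}{1-v_i}\le2\beta t\,\|x^*\|_\infty\,\bar s\le tG(y^+)/2 .
$$
∎

**Theorem 5.2** *Under Assumption 2.1, Algorithm AS with a constant radius $\beta\in(0,\beta_*]$ stops at $y^*$ or converges to $y^*$, from every interior starting point. If $(A,b,M,c)$ is rational with encoding length $L$, then $\beta_*\ge2^{-CL}$ for an absolute constant $C$.*

*Proof.* Suppose that the algorithm does not stop. The numbers $t_k=\beta/\|X^ks^k\|$ are bounded away from zero, so $\Sigma_k\equiv\sum_{j<k}t_j\to\infty$. By (3), $u_i^k\le u_i^0+2\bar s\,\Sigma_k$. Summing (18) with $S=\{1,\dots,n\}$ gives
$$
\sum_{j<k}t_jG(y^{j+1})=\mathcal O(\log\Sigma_k).
$$
Hence $y^*$ is an accumulation point.

Suppose that $y^k\not\to y^*$. Choose a closed ball $\mathcal B$ about $y^*$, of positive radius at most $r_0$, that misses infinitely many iterates. On $\mathcal B$ we have $x_i\ge\frac45x_i^*$ for $i\in S_*$. Take $j_p\to\infty$ with $y^{j_p}\in\mathcal B$ and $y^{j_p}\to y^*$. Let $k_p$ be the first index after $j_p$ with $y^{k_p}\notin\mathcal B$. By a diagonal argument, we may assume that $y^{k_p-r}$ converges to some $\bar y^r$ for each $r\ge0$.

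A step multiplies each slack by a factor in $[1/2,3/2]$. Thus the slack vectors of all the $\bar y^r$ have the same support $S$. Since $\bar y^1\in\mathcal B$, we have $S\supseteq S_*$.

Each term of $D_S$ with $i\in S_*$ is uniquely minimized at $x_i=x_i^*$. Each other term tends to $-\infty$ as $y\to y^*$. As $\bar y^0\ne y^*$, there is a neighborhood $\mathcal N$ of $y^*$ in $P$ on which $D_S<D_S(\bar y^0)$.

Outside $\mathcal N$, the function $G$ is bounded away from zero. Along the steps leading to $y^{k_p-r}$, the sum over $i\notin S$ in (18) tends to zero. Hence there is $\varepsilon>0$, independent of $r$, such that
$$
\bar y^r\notin\mathcal N\ \Longrightarrow\ D_S(\bar y^{r+1})\ge D_S(\bar y^r)+\varepsilon .
$$
By induction, no $\bar y^r$ lies in $\mathcal N$, and $D_S(\bar y^r)\to\infty$. The first fact forces $k_p-j_p\to\infty$, so $\bar y^r\in\mathcal B$ for all $r\ge1$. But $D_S$ is bounded above on $\mathcal B\cap P$, a contradiction.

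Finally, $y^*$ and a basic multiplier vector solve a nonsingular linear system formed from $M$ and independent rows of $A$. Cramer's rule therefore bounds $\|x^*\|_\infty$ and $1/r_0$ by $2^{\mathcal O(L)}$. It gives the same bound for $\bar s$, and for $1/\mu$ when $\mu$ is the least eigenvalue of $(M+M^T)/2$. ∎

Call a constant radius *safe* for a problem if Algorithm AS stops at or converges to the solution from every interior starting point. Theorems 4.4 and 5.2 give the following.

**Corollary 5.3** *Fix a rational $\kappa\in(0,1)$. Let $\beta(L)$ be the supremum of those $\beta<1$ for which all radii in $(0,\beta]$ are safe on all problems that satisfy Assumption 2.1, have $\|M-I\|\le\kappa$, and have encoding length at most $L$. There are $C,C'>0$ such that, for all large $L$,*
$$
2^{-CL}\le\beta(L)\le2^{-L^{C'}} .
$$

Without the cuts, the same analysis gives a restriction that is only inversely linear in the number of sides.

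**Theorem 5.4** *Let $P$ be the regular $N$-gon circumscribed about the unit circle, with $N\ge4$. Let $F(z)=(I-\kappa J)z$ with $\kappa>0$.*

*(a) No radius $\beta$ with $12/(\kappa N)\le\beta<1$ is safe.*

*(b) If $\kappa\ge1$, every radius $\beta\le1/(200\kappa N)$ is safe.*

*Proof.* For (a), use Section 3 with $\nu=0$, no cuts and $\beta_0=\min\{\beta,1-\beta\}$. Here $\eta_l\le4/(\kappa N)\le\beta/3$. In corner $l$, (10) gives
$$
s_l=-\tfrac12\omega_l(1+\eta_l)+\mathcal O(\delta),\qquad s_{l+1}=\tfrac12\omega_l(1-\eta_l)+\mathcal O(\delta).
$$
Thus $v_l<0<v_{l+1}$. Also $|v_l|+v_{l+1}\ge\beta-\mathcal O(\delta)$, by Lemma 3.3. From (3),
$$
\frac{u_{l+1}^+-u_{l+1}}{u_l-u_l^+}=\frac{s_{l+1}}{|s_l|}\cdot\frac{1+|v_l|}{1-v_{l+1}}\ge\frac{(3-\beta)(1+\beta)}{3+\beta}-\mathcal O(\delta).
$$
The last fraction exceeds one. During a finite passage, $u_l$ falls from $T$ to below $1/\delta$. Summing verifies Local Assumption 3.5, and Theorem 3.6 applies.

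For (b), the sine of the angle between two independent normals has absolute value at least $2/N$. Also $\|F\|\le2\kappa$ on $P$. Hence $\bar s\le2\kappa N$. Since $\mu=1$, $r_0=1/5$ and $\|x^*\|_\infty=1$, we get $\beta_*\ge1/(200\kappa N)$. ∎

In the last statement we allow equality constraints, as in [11]. The algorithm is then run in the affine hull of $P$.

**Corollary 5.5** *Let $M$ be positive definite. Some radius is safe for all vectors $c$ and all polytopes $P$, including those of lower dimension, if and only if $M$ is symmetric.*

*Proof.* By [11, Theorem 4.15], every radius $\beta\le2/3$ is safe for a convex QP with a strictly feasible point and a nonempty bounded optimal set. This covers the symmetric case. If $M$ is not symmetric, choose a plane on which its skew part is a nonzero bilinear form. In a suitable basis of this plane, $M$ restricts to $I-\kappa J$ with $\kappa>0$. Given $\beta$, apply Theorem 5.4(a) with $N$ large. ∎

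## Concluding Discussion

The improvement from the radius $2^{-\mathcal O(L)}$ of Sun to the absolute constant of Monteiro and Tsuchiya depends on exact symmetry. Once any fixed amount of asymmetry is allowed, an exponentially small radius can be necessary, even when the solution is interior and the matrix is close to the identity.

Three questions are left open. First, the exponents in Corollary 5.3 do not match. Second, the number of inequalities in Theorem 4.4 grows like $1/\kappa$, and we do not know whether a polynomial in $d$ and $\log(1/\kappa)$ would suffice. Third, the radius in Theorem 5.2 depends on the data. We do not know whether, for $\|M-I\|\le1/2$, there is a safe radius that depends only on the number of inequalities.

## Appendix A

The following lemma is a version, for implicit steps, of the boundedness theorems for the perceptron iteration [5] and for successive projections on hyperplanes [1].

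**Lemma A.1** *Let $\mathcal C\subset\mathbb R^\nu$ be a finite set of unit vectors. Choose $\chi\in(0,1]$ such that $\operatorname{dist}(\zeta,\mathcal L)\ge\chi$ whenever $\mathcal L$ is spanned by a subset of $\mathcal C$ and $\zeta\in\mathcal C\setminus\mathcal L$. Let $\rho>0$. Suppose that each difference $w^{k+1}-w^k$ is a nonnegative combination of vectors $\zeta\in\mathcal C$ with $\zeta^Tw^{k+1}\le\rho$. Then*
$$
\|w^k\|\le\|w^0\|+(3/\chi)^\nu\rho\qquad\text{for all }k .
$$

*Proof.* By scaling, assume $\rho=1$. Put $c_0=0$ and $c_r=(3/\chi)^r$ for $r\ge1$. Consider the convex function
$$
V(w)=\max_{\mathcal L}\ \big\{\operatorname{dist}(w,\mathcal L)^2+c_{\dim\mathcal L}^2\big\},
$$
where $\mathcal L$ ranges over the spans of subsets of $\mathcal C$, including $\{0\}$.

Let $\mathcal L$, of dimension $r$, attain the maximum at $w^{k+1}$. Write $w^{k+1}=w'+w''$ with $w'\in\mathcal L$ and $w''\perp\mathcal L$. Comparison with $\{0\}$ gives $\|w'\|\le c_r$. For $\zeta\in\mathcal C\setminus\mathcal L$, comparison with $\mathcal L+\mathbb R\zeta$ gives
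$$
|\zeta^Tw''|\ge\chi\,(c_{r+1}^2-c_r^2)^{1/2}>1+c_r .
$$
If also $\zeta^Tw^{k+1}\le1$, then $\zeta^Tw''\le1+c_r$, and therefore $\zeta^Tw''<0$. For $\zeta\in\mathcal L$ we have $\zeta^Tw''=0$. Hence $(w'')^T(w^{k+1}-w^k)\le0$.

Since $2w''$ is a subgradient of $V$ at $w^{k+1}$, it follows that $V(w^{k+1})\le V(w^k)$. Thus $\|w^k\|^2\le V(w^k)\le V(w^0)\le\|w^0\|^2+c_\nu^2$. ∎

## References

[1] R. Aharoni, P. Duchet, and B. Wajnryb, *Successive projections on hyperplanes*, Journal of Mathematical Analysis and Applications, 103 (1984), pp. 134–138.

[2] A. Auslender and M. Teboulle, *Interior projection-like methods for monotone variational inequalities*, Mathematical Programming, 104 (2005), pp. 39–68.

[3] J. P. Bailey and G. Piliouras, *Multiplicative weights update in zero-sum games*, in Proceedings of the ACM Conference on Economics and Computation, 2018, pp. 321–338.

[4] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra and its Applications, 139 (1990), pp. 165–170.

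[5] H. D. Block and S. A. Levin, *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proceedings of the American Mathematical Society, 26 (1970), pp. 229–235.

[6] I. I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Soviet Mathematics Doklady, 8 (1967), pp. 674–675.

[7] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Mathematics of Operations Research, 18 (1993), pp. 202–226.

[8] A. Gaunersdorfer and J. Hofbauer, *Fictitious play, Shapley polygons, and the replicator equation*, Games and Economic Behavior, 11 (1995), pp. 279–303.

[9] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, O. Shisha, ed., Academic Press, 1972, pp. 159–175.

[10] W. F. Mascarenhas, *The affine scaling algorithm fails for stepsize 0.999*, SIAM Journal on Optimization, 7 (1997), pp. 34–46.

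[11] R. D. C. Monteiro and T. Tsuchiya, *Global convergence of the affine scaling algorithm for convex quadratic programming*, manuscript, March 1995; journal version in SIAM Journal on Optimization, 8 (1998), pp. 26–58. Theorem numbers refer to the manuscript.

[12] M. Muramatsu, *Affine scaling algorithm fails for semidefinite programming*, Mathematical Programming, 83 (1998), pp. 393–406.

[13] K. G. Murty, *Computational complexity of parametric linear programming*, Mathematical Programming, 19 (1980), pp. 213–219.

[14] G. Perakis and M. Zaretsky, *On the efficient solution of variational inequalities; complexity and computational efficiency*, Working Paper OR 360-02, Operations Research Center, MIT, 2002.

[15] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, 14 (1976), pp. 877–898.

[16] J. Sun, *A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions*, Mathematical Programming, 60 (1993), pp. 69–79.

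[17] P. Tseng and Z.-Q. Luo, *On the convergence of the affine-scaling algorithm*, Mathematical Programming, 56 (1992), pp. 301–319.

[18] T. Tsuchiya, *Global convergence of the affine scaling methods for degenerate linear programming problems*, Mathematical Programming, 52 (1991), pp. 377–404.

[19] R. J. Vanderbei and J. C. Lagarias, *I. I. Dikin's convergence result for the affine-scaling algorithm*, Contemporary Mathematics, 114 (1990), pp. 109–119.

[20] Y. Ye and E. Tse, *An extension of Karmarkar's projective algorithm for convex quadratic programming*, Mathematical Programming, 44 (1989), pp. 157–179.
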